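\documentclass{article}
\usepackage[round]{natbib}
\usepackage{fullpage,amsmath,amssymb,amsthm,algorithm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\V}{\mathcal{V}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\TV}{\operatorname{TV}}
\newcommand{\MMD}{\operatorname{MMD}}
\newcommand{\pto}{\overset{p}{\rightarrow}}
\newcommand{\dto}{\overset{d}{\rightarrow}}

\title{The Price of Data Reweighting:\\ Efficient Estimation with Arbitrarily Many Moment Restrictions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
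\maketitle

\begin{abstract}
The generalized method of moments and the empirical likelihood family reweight the data, so they see the moment function only at the $n$ observations. The kernel method of moments was proposed to lift this limitation, but it has remained open whether leaving the sample gains anything at first order. We show that it removes the limit on the number of moment restrictions. A single estimator is efficient for every distribution with a density, uniformly over regular models with arbitrarily many restrictions and with no smoothness in the data. We then find the exact price of limited access to the moment function. Given a consistent reference distribution, $m$ restrictions and $N$ linear measurements of the moment function, the best worst-case asymptotic variance is the efficiency bound divided by $1-m/N$. Every reweighting estimator has $N=n$, however it is regularized, and can be inconsistent once $m>n$. Finally, we prove that approximating the population distribution is necessary. A uniformly integrable class of densities is either learnable in total variation, in which case uniform efficiency is attainable, or it admits no uniformly consistent estimator at all.
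\end{abstract}

\section{Introduction}
Moment restrictions identify a parameter by requiring a family of functions of the data to have mean zero. They underlie instrumental variable (IV) regression, panel data models and much of structural estimation, and the family is often large or infinite. The standard estimators are the generalized method of moments (GMM) of \citet{hansen} and generalized empirical likelihood (GEL) \citep{qin,neweysmith}. Both amount to reweighting the observations.

\citet{kmm} singled out reweighting as a limitation. Their kernel method of moments (KMM) uses the maximum mean discrepancy (MMD) to admit distributions supported off the sample. The hope is that a better approximation of the population gives a better estimator when data are scarce. Their evidence for a gain is experimental. Their theory concerns a fixed model, lets the reference distribution put mass $O_p(1/n)$ off the sample, and aims at first-order equivalence with existing methods. For a fixed model with finitely many restrictions nothing more is possible, because GMM is already efficient.

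We express scarcity of data by letting the model vary with the sample size. The two approaches then separate at first order. An efficient estimator has to find the optimal combination of the restrictions and then average it. Averaging requires real data. Finding the combination requires only a consistent approximation of the population, and the error of this approximation does not accumulate over the restrictions. A reweighting estimator must use the same $n$ points for both tasks.

\paragraph{Our Contributions}
\begin{enumerate}
\item We construct an estimator that is efficient with no condition on the number of restrictions and no sparsity assumption (Theorem~\ref{th:eff}). It works for every distribution with a density. Its kernel version works for all distributions.
\item We show that with $m$ restrictions and $N$ linear measurements of the moment function, the minimax relative efficiency is exactly $1-m/N$ (Theorem~\ref{th:law}). The lower bound covers all reweighting estimators, with $N=n$.
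\item We show that $m=o(n)$ is the sharp threshold for efficiency from the sample alone, and that synthetic points raise it to $m=o(N)$ (Theorem~\ref{th:points}). We also give models on which the unregularized KMM estimator is $\sqrt n$-consistent while no reweighting estimator is uniformly consistent (Proposition~\ref{prop:fail}).
\item We characterize the uniformly integrable classes of distributions on which arbitrarily many restrictions can be used (Theorem~\ref{th:dich}).
\end{enumerate}
Section~\ref{sec:bg} fixes the setting. Section~\ref{sec:method} presents the estimator and Section~\ref{sec:price} the limits of what can be achieved. Section~\ref{sec:related} discusses earlier work and Section~\ref{sec:concl} concludes. All proofs are in Appendix~\ref{sec:proofs}.

\section{Background}\label{sec:bg}
\paragraph{Moment Restrictions}
Let $X_1,\dots,X_n$ be i.i.d.\ with law $P$ on a standard Borel space $\mathcal X$, and let $\hat P_n$ be their empirical distribution. We write $Pg=E_P[g(X)]$, $\|\cdot\|_2$ for the $L^2(P)$ norm, and $|\cdot|$ for Euclidean and operator norms. The parameter space $\Theta\subset\R^p$ is fixed, compact and convex, with nonempty interior.

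A \emph{model} is a vector space $\V$ of real functions $f_\theta(x)$, twice continuously differentiable in $\theta$, such that
\begin{align}
Pf_{\theta_0}=0\qquad\text{for all } f\in\V. \label{eq:mr}
\end{align}
Derivatives $\nabla$ and $\partial_k$ refer to $\theta$. We assume that each envelope
\[
\bar f(x)=\sup_{\theta\in\Theta}\max\{|f_\theta(x)|,\,|\nabla f_\theta(x)|,\,|\nabla^2f_\theta(x)|\}
\]
lies in $L^2(P)$. A moment function $\psi$ with $m$ components gives $\V=\{h^T\psi:h\in\R^m\}$. A conditional moment restriction (CMR) $E[\psi_{\theta_0}(X)|Z]=0$, where $Z$ is part of $X$, gives $\V=\{h(z)^T\psi: h\text{ bounded and measurable}\}$.

The triple $(\V,P,\theta_0)$ may depend on $n$, and we suppress this index. Statements that hold along all sequences of models are equivalent to uniform statements.

\paragraph{Efficiency}
The \emph{efficient score}, up to sign, is the vector $s=(s_1,\dots,s_p)$ with entries in the $L^2(P)$ closure of $\{f_{\theta_0}:f\in\V\}$ such that
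\begin{align}
P\,\partial_kf_{\theta_0}=P[s_kf_{\theta_0}]\qquad\text{for all } f\in\V. \label{eq:riesz}
\end{align}
The information is $\I=P[ss^T]$. For $m$ restrictions, $\I=G^T\Omega^{-1}G$ with $G=P\nabla\psi_{\theta_0}$ and $\Omega=P[\psi_{\theta_0}\psi_{\theta_0}^T]$. In this case and for CMR, $\I^{-1}$ is the semi-parametric efficiency bound of \citet{chamberlain}. An estimator is \emph{efficient} if
\begin{align}
\sqrt n(\hat\theta-\theta_0)=-\I^{-1}\sqrt n\,\hat P_ns+o_p(1). \label{eq:eff}
\end{align}

\paragraph{Data Reweighting}
We call an estimator \emph{sample-based} if it is a possibly randomized function of the observations and of the maps $\theta\mapsto\psi_\theta(X_i)$, $i\le n$. This includes GMM and GEL with any penalty, moment selection or bias correction computed from the sample. It also includes the variational CMR estimators of \citet{vmm} and \citet{fgel}.

More generally, a \emph{probe} is a linear functional $\ell$ on functions of $x$. It returns $\ell(\psi_\theta)$ and $\ell(\nabla\psi_\theta)$, componentwise and for all $\theta$. Evaluation at a point, a partial derivative in $x$ at a point, and integration against a measure each count as one probe. A random probe need only be defined and linear almost surely on each fixed finite-dimensional space. An \emph{$N$-probe estimator} sees the sample, but learns about $\psi$ only through $N$ probes, which it may choose adaptively and at random. Sample-based estimators use $n$ probes.

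\section{Efficiency Beyond Data Reweighting}\label{sec:method}
\subsection{Our Method}
Like KMM, our method uses a norm that measures functions on all of $\mathcal X$ and a reference distribution $\omega$. Let $\|\cdot\|$ be a seminorm on $\V$, possibly infinite, with $P\bar f^4\le\|f\|^4$. Let $\U=\{f\in\V:\|f\|\le1\}$. The quality of $\omega$ is measured by
\[
d(\omega,P)=\sup_{f\in\U}\ \sup_{\theta,\theta'\in\Theta}\max\big\{|(\omega-P)f_\theta|,\ |(\omega-P)\nabla f_\theta|,\ |(\omega-P)f_\theta f_{\theta'}|\big\}.
\]
For each of the following choices, $d$ has a bound that does not involve the model.

\paragraph{Supremum Norm} If $\|f\|=\sup_x\bar f(x)$, then $d(\omega,P)\le2\TV(\omega,P)$, where $\TV$ is the total variation distance.

\paragraph{Kernel Norm} Let $\mathcal F$ be the reproducing kernel Hilbert space (RKHS) of a kernel with $k(x,x)\le1$. Let $\|f\|$ be the supremum over $\theta$ of the $\mathcal F$-norms of $f_\theta$ and of its first and second derivatives in unit directions. A product of two elements of the unit ball of $\mathcal F$ lies in the unit ball of the RKHS of $k^2$. Hence $d\le\max\{\MMD_k,\MMD_{k^2}\}$.

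\paragraph{Fourth-Moment Norm} If $P\le CQ$ for a known distribution $Q$, take $\|f\|^4=C\,Q\bar f^4$. Then $d(\omega,P)$ is at most the $L^2(Q)$ distance between the $Q$-densities of $\omega$ and $P$. This choice allows unbounded moment functions.

\medskip
By \eqref{eq:riesz}, the criterion $L_k(f;\mu,\theta)=2\mu\,\partial_kf_\theta-\mu f_\theta^2$ satisfies
\begin{align}
L_k(f;P,\theta_0)=\I_{kk}-\|f_{\theta_0}-s_k\|_2^2. \label{eq:crit}
\end{align}
Algorithm~\ref{alg} maximizes this criterion under $\omega$. This compresses the whole model to $O(\log n)$ functions before the sample is used. Optimizers are understood up to an error $1/n$ and are assumed to be chosen measurably. Undefined quantities are set arbitrarily.

\begin{algorithm}[t]
\caption{Estimation with a Reference Distribution}\label{alg}
Let $\hat P'$ be the empirical distribution of the first $\lceil n^{3/4}\rceil$ observations and $\hat P''$ that of the rest.
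\begin{enumerate}
\item Let $\theta_1$ minimize $\sup_{f\in\U}|\omega f_\theta|$ over $\Theta$.
\item Let $g\in\U^p$ maximize the smallest singular value of $\omega\nabla g_{\theta_1}$. Let $\theta_2$ be the zero of $\theta\mapsto\hat P'g_\theta$ nearest to $\theta_1$.
\item For $k\le p$ and $b=1,\dots,\lceil\log n\rceil$, let $f^{k,b}$ maximize $L_k(f;\omega,\theta_1)$ over $b\,\U$. For each $k$, let $\hat s_k$ be the candidate $f^{k,b}$ with the largest $L_k(f^{k,b};\hat P',\theta_2)$.
\item Return $\hat\theta=\theta_2-(\hat P''\nabla\hat s_{\theta_2})^{-1}\hat P''\hat s_{\theta_2}$.
\end{enumerate}
\end{algorithm}

\subsection{Asymptotic Properties}
\begin{definition}[Regular Models]\label{def:reg}
A sequence of models is \emph{regular} for $\|\cdot\|$ if, for some $c>0$ independent of $n$,
a)~$\Theta$ contains the ball of radius $c$ around $\theta_0$;
b)~$\sup_{f\in\U}|Pf_\theta|\ge c|\theta-\theta_0|$ for all $\theta\in\Theta$; and
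c)~the efficient score exists and
\[
\lim_{b\to\infty}\ \limsup_{n\to\infty}\ \max_{k\le p}\ \inf_{f\in b\,\U}\|f_{\theta_0}-s_k\|_2=0 .
\]
\end{definition}
Condition b) is strong identification. Condition c) asks that the optimal combinations of the restrictions be approximable with bounded norm. The estimator does not know these combinations, and no uniform bound is imposed on the rest of $\V$.

\begin{theorem}[Efficiency]\label{th:eff}
Let the sequence of models be regular. Let $\omega$ be independent of the sample, with $d(\omega,P)\pto0$. Then the estimator of Algorithm~\ref{alg} is efficient, and $\sqrt n\,\I^{1/2}(\hat\theta-\theta_0)\dto N(0,\Id)$.
\end{theorem}

The reference distribution needs no outside data, and it may converge arbitrarily slowly.

\begin{corollary}[Universal Efficiency]\label{cor:univ}
Build $\omega$ from $n_0=\lceil\sqrt n\rceil$ held-out observations.
\begin{enumerate}
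\item[i)] Let $P$ be any fixed distribution with a Lebesgue density on $\R^r$, and let $\omega$ be the Gaussian kernel density estimate with bandwidth $n_0^{-1/(r+4)}$. With the supremum norm, $\hat\theta$ is efficient along every regular sequence of models.
\item[ii)] Let $\omega$ be the held-out empirical distribution. With a kernel norm, $\hat\theta$ is efficient along every regular sequence of models, even if $P$ is singular or varies with $n$.
\end{enumerate}
\end{corollary}
In part ii), the values of the moment functions off the sample enter through the norm alone.

\begin{remark}[Conditional Moment Restrictions]\label{rem:cmr}
Suppose that, with constants independent of $n$, the function $\psi$ and its first two derivatives are bounded, $V(Z)=E[\psi_{\theta_0}\psi_{\theta_0}^T|Z]\succeq c\,\Id$, condition a) holds, and $E|E[\psi_\theta|Z]|\ge c|\theta-\theta_0|$. The unit vector in the direction of $E[\psi_\theta|Z]$ is an instrument that verifies b). The optimal instruments $V(Z)^{-1}E[\nabla\psi_{\theta_0}|Z]$ are bounded, which verifies c). For every fixed density, Chamberlain's bound is therefore attained uniformly over such $\psi$, however rough their dependence on the data.
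\end{remark}

\section{The Price of Data Reweighting}\label{sec:price}
All lower bounds in this section use $\Theta=[-1,1]$ and moment functions that are linear in $\theta$.

\subsection{An Exact Efficiency Law}
An estimator with finitely many probes cannot compute $\|f\|$. We therefore pass to models in which the norm is controlled by second moments. In this subsection, $\|f\|=(P\bar f^4)^{1/4}$.

\begin{definition}[Balanced Models]
A sequence of models with $m=m_n$ restrictions and nonsingular $\Omega$ is \emph{balanced} if it satisfies a), b) and
d)~$\|f\|\le A\|f_\theta\|_2$ for all $f\in\V$ and $\theta\in\Theta$, with $A$ independent of $n$.
\end{definition}
Condition d) is a basis-free form of the usual bounds on eigenvalues and fourth moments. Balanced sequences are regular. Indeed, $s_k=f_{\theta_0}$ for some $f\in\V$, and $\|s_k\|_2^2=P\partial_kf_{\theta_0}\le A\|s_k\|_2$ gives $\|f\|\le A^2$.

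\begin{theorem}[Exact Efficiency with $N$ Probes]\label{th:law}
Let $N=N_n\to\infty$ and $m/N\to\gamma<\infty$.
\begin{enumerate}
\item[i)] Let $\gamma<1$. There is an $N$-probe estimator which, along every balanced sequence and given any $\omega$ independent of the sample with $d(\omega,P)\pto0$, satisfies
\[
\sqrt n\,\I^{1/2}(\hat\theta-\theta_0)\dto N\big(0,(1-\gamma)^{-1}\Id\big).
\]
\item[ii)] Let $\gamma>0$ and $z>0$, and let $P_0$ be any atomless distribution. For every $N$-probe estimator, even one that knows $P_0$, there is a balanced sequence with $A=3$, $c=1/3$, $\I\to1$ and $\sup_x|dP/dP_0-1|\to0$ such that
\[
\limsup_{n\to\infty}\ \Pr\big(\sqrt n|\hat\theta-\theta_0|\le z\big)\le\Pr\Big(|N(0,1)|\le z\sqrt{(1-\gamma)_+}\Big).
\]
\end{enumerate}
\end{theorem}

On the sequences of part ii), the choice $\omega=P_0$ satisfies the hypothesis of part i). The two parts therefore match, including the constant. Theorem~\ref{th:eff} also applies to these sequences, with the fourth-moment norm and $Q=P_0$, and gives full efficiency for every $m$.

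In contrast, with $m=n/2$ every reweighting estimator loses at least half of the information in the worst case. With $m=n$ none is uniformly $\sqrt n$-consistent. Using a fixed number of derivatives in $x$ at each observation only moves these thresholds by a constant factor.

\begin{remark}\label{rem:cond}
The loss is not caused by discontinuity or poor conditioning. If $P_0$ is uniform on $[0,1]$, the moment functions in part ii) are trigonometric polynomials. The proof also shows that the bound is approached, to any accuracy, by models in which the eigenvalues of $\Omega$ are bounded above and away from zero.
\end{remark}

The estimator in part i) uses random integrals as probes. For full efficiency it is enough to evaluate $\psi$ at draws from the reference distribution, as the KMM algorithm does.

\begin{theorem}[Synthetic Points]\label{th:points}
Let the sequence of models be balanced with known $A$. Let $\omega$ be independent of the sample, and suppose that $\TV(\omega,P)\le\epsilon_n$ with probability tending to one, for a known sequence $\epsilon_n\to0$. If $m/L\to0$, there is an efficient estimator that evaluates $\psi$ only at the sample and at $L$ independent draws from $\omega$.
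\end{theorem}
If $m=o(n)$, then $L=\lceil\sqrt{mn}\rceil$ held-out observations can serve as draws from $\omega=P$. Together with Theorem~\ref{th:law}, this shows that a sample-based estimator can be efficient along all balanced sequences if and only if $m=o(n)$.

\subsection{Inconsistency of Reweighting}
We say that an estimator \emph{fails} on a family of sequences of models if, along one of them,
\[
\limsup_{n\to\infty}\ \Pr\big(|\hat\theta-\theta_0|\ge1/2\big)\ge1/2 .
\]

\begin{proposition}\label{prop:fail}
There are families of regular sequences with fixed $P$ and $\I=1$ on which every sample-based estimator fails, in each of the following settings.
\begin{enumerate}
\item[i)] There are $m=n+1$ restrictions, $P$ is any atomless distribution, and the norm is any kernel norm whose RKHS contains the constants and a function of positive variance.
\item[ii)] There is a single scalar CMR, $P$ is uniform on $[0,1]^2$, and the norm is the supremum norm.
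\end{enumerate}
\end{proposition}
By Corollary~\ref{cor:univ}, Algorithm~\ref{alg} is efficient on both families.

\begin{remark}[The Unregularized KMM Estimator]
The unregularized estimator of \citet{kmm} minimizes $\MMD(P',\hat P_n)$ over pairs $(\theta,P')$ that satisfy the restrictions. If b) holds for the kernel norm, every such pair has $c|\theta-\theta_0|\le\MMD(P,P')$. Since $(\theta_0,P)$ is feasible, the error of the estimator is at most $2\MMD(P,\hat P_n)/c=O_p(n^{-1/2})$. So this estimator is $\sqrt n$-consistent on the family in part i).
\end{remark}

\subsection{Approximating the Population Distribution Is Necessary}
The remaining question is whether a good reference distribution is needed, or only full knowledge of $\psi$. In this subsection, estimators know the entire moment function, and regularity refers to the supremum norm.

\begin{theorem}[All or Nothing]\label{th:dich}
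Let $\mathcal P$ be a known class of distributions whose densities with respect to an atomless distribution $Q$ are uniformly integrable. Consider all regular sequences of models with $P=P_n\in\mathcal P$.
\begin{enumerate}
\item[i)] If $\mathcal P$ is totally bounded in total variation, one estimator is efficient along all of them.
\item[ii)] Otherwise every estimator fails on them.
\end{enumerate}
Moreover, on $\mathcal X=\{-1,1\}^{\mathbb N}$ every estimator fails along some regular sequence with a fixed $P$.
\end{theorem}
Totally bounded classes can be learned uniformly in total variation \citep{yatracos}. By Theorem~\ref{th:eff}, the classes in part ii) cannot. For uniformly integrable classes, three tasks are therefore equivalent: uniformly consistent estimation in regular moment models, uniformly efficient estimation in them, and learning the population distribution. Since $\{-1,1\}^{\mathbb N}$ embeds in $\R$, the last claim shows that the density assumption in Corollary~\ref{cor:univ}\,i) cannot be dropped.

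\section{Related Work}\label{sec:related}
Several estimators besides KMM leave the sample. \citet{smm} use the Sinkhorn distance and prove consistency and a $\sqrt n$ rate. \citet{otgmm} transport the data to satisfy the restrictions. \citet{lin} compare Wasserstein projection tests with empirical likelihood at higher order. \citet{byun} and \citet{li} combine moment restrictions with data from generative models. To our knowledge, none of these works gives a first-order separation from all reweighting estimators.

Classical efficiency results for a growing number of restrictions require $m^2/n$ or $m^3/n$ to vanish \citep{koenker,din}. Larger families are handled through smoothness or sparsity in a given representation \citep{carrasco,belloni,vmm}. Theorem~\ref{th:law} shows that sample-based methods need some such structure when $m$ is of order $n$. Theorem~\ref{th:eff} shows that methods which leave the sample do not.

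The components of our estimator are known. One-step estimation with an estimated score goes back to \citet{bickel}, \citet{schick} and \citet{klaassen}. \citet{beran} obtained efficient parametric estimators from density estimates. The criterion \eqref{eq:crit} is that of Riesz regression \citep{riesz}. In applications, structural functions are integrated against fitted distributions by, e.g., \citet{deepiv}. Our contribution is the uniformity over models, together with the matching impossibility results.

The factor $1-m/n$ is familiar for particular procedures with Gaussian data, such as adaptive filters \citep{reed} and control variates \citep{lavenberg}. Our proof of Theorem~\ref{th:law} borrows Gaussian sketching \citep{sridhar} and the rotation argument for adaptive matrix--vector queries \citep{braverman}. Theorem~\ref{th:dich} is in the spirit of the non-attainability results of \citet{ritov} and \citet{robins}. Its last claim parallels the theorem of \citet{devroyegyorfi} on estimation in total variation.

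\section{Conclusion}\label{sec:concl}
Going beyond data reweighting has a first-order benefit. Once the population distribution can be approximated consistently, the number of usable restrictions is limited by access to the moment function and not by the sample size.

The separation is a worst-case statement over models. It does not say that GMM can be improved in a fixed model, or that regularized reweighting fails when its structural assumptions hold. We have assumed strong identification and differentiability in $\theta$, and we have not studied computational cost or numerical performance. Weak identification, non-smooth moment functions and a characterization beyond uniformly integrable classes remain open.

\begin{thebibliography}{99}\small
\bibitem[Bai and Silverstein(2010)]{bai} Z.~Bai and J.~W. Silverstein. \emph{Spectral Analysis of Large Dimensional Random Matrices}. Springer, 2010.
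\bibitem[Belloni et~al.(2012)]{belloni} A.~Belloni, D.~Chen, V.~Chernozhukov, and C.~Hansen. Sparse models and methods for optimal instruments with an application to eminent domain. \emph{Econometrica}, 80, 2012.
\bibitem[Bennett and Kallus(2020)]{vmm} A.~Bennett and N.~Kallus. The variational method of moments. arXiv:2012.09422, 2020.
\bibitem[Beran(1977)]{beran} R.~Beran. Minimum Hellinger distance estimates for parametric models. \emph{Ann. Statist.}, 5, 1977.
\bibitem[Bessaga and Pe{\l}czy\'nski(1958)]{bp} C.~Bessaga and A.~Pe{\l}czy\'nski. On bases and unconditional convergence of series in Banach spaces. \emph{Studia Math.}, 17, 1958.
\bibitem[Bickel(1982)]{bickel} P.~J. Bickel. On adaptive estimation. \emph{Ann. Statist.}, 10, 1982.
\bibitem[Braverman et~al.(2020)]{braverman} M.~Braverman, E.~Hazan, M.~Simchowitz, and B.~Woodworth. The gradient complexity of linear regression. In \emph{COLT}, 2020.
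\bibitem[Byun et~al.(2025)]{byun} Y.~Byun, S.~Gupta, Z.~C. Lipton, R.~L. Childers, and B.~Wilder. Valid inference with imperfect synthetic data. arXiv:2508.06635, 2025.
\bibitem[Carrasco and Florens(2000)]{carrasco} M.~Carrasco and J.-P. Florens. Generalization of GMM to a continuum of moment conditions. \emph{Econometric Theory}, 16, 2000.
\bibitem[Chamberlain(1987)]{chamberlain} G.~Chamberlain. Asymptotic efficiency in estimation with conditional moment restrictions. \emph{J. Econometrics}, 34, 1987.
\bibitem[Chernozhukov et~al.(2021)]{riesz} V.~Chernozhukov, W.~K. Newey, V.~Quintas-Martinez, and V.~Syrgkanis. Automatic debiased machine learning via Riesz regression. arXiv:2104.14737, 2021.
\bibitem[Davidson and Szarek(2001)]{ds} K.~R. Davidson and S.~J. Szarek. Local operator theory, random matrices and Banach spaces. In \emph{Handbook of the Geometry of Banach Spaces}, volume~1, 2001.
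\bibitem[Devroye(1983)]{devroye} L.~Devroye. The equivalence of weak, strong and complete convergence in $L_1$ for kernel density estimates. \emph{Ann. Statist.}, 11, 1983.
\bibitem[Devroye and Gy\"orfi(1990)]{devroyegyorfi} L.~Devroye and L.~Gy\"orfi. No empirical probability measure can converge in the total variation sense for all distributions. \emph{Ann. Statist.}, 18, 1990.
\bibitem[Donald et~al.(2003)]{din} S.~G. Donald, G.~W. Imbens, and W.~K. Newey. Empirical likelihood estimation and consistent tests with conditional moment restrictions. \emph{J. Econometrics}, 117, 2003.
\bibitem[Hansen(1982)]{hansen} L.~P. Hansen. Large sample properties of generalized method of moments estimators. \emph{Econometrica}, 50, 1982.
\bibitem[Hartford et~al.(2017)]{deepiv} J.~Hartford, G.~Lewis, K.~Leyton-Brown, and M.~Taddy. Deep IV: A flexible approach for counterfactual prediction. In \emph{ICML}, 2017.
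\bibitem[Klaassen(1987)]{klaassen} C.~A.~J. Klaassen. Consistent estimation of the influence function of locally asymptotically linear estimators. \emph{Ann. Statist.}, 15, 1987.
\bibitem[Koenker and Machado(1999)]{koenker} R.~Koenker and J.~A.~F. Machado. GMM inference when the number of moment conditions is large. \emph{J. Econometrics}, 93, 1999.
\bibitem[Kremer and Sch\"olkopf(2024)]{smm} H.~Kremer and B.~Sch\"olkopf. Geometry-aware instrumental variable regression. arXiv:2405.11633, 2024.
\bibitem[Kremer et~al.(2022)]{fgel} H.~Kremer, J.-J. Zhu, K.~Muandet, and B.~Sch\"olkopf. Functional generalized empirical likelihood estimation for conditional moment restrictions. In \emph{ICML}, 2022.
\bibitem[Kremer et~al.(2023)]{kmm} H.~Kremer, Y.~Nemmour, B.~Sch\"olkopf, and J.-J. Zhu. Estimation beyond data reweighting: Kernel method of moments. arXiv:2305.10898, 2023.
\bibitem[Lavenberg and Welch(1981)]{lavenberg} S.~S. Lavenberg and P.~D. Welch. A perspective on the use of control variables to increase the efficiency of Monte Carlo simulations. \emph{Management Science}, 27, 1981.
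\bibitem[Li et~al.(2026)]{li} J.~Li, S.~Kankanala, and V.~Rockova. Empirical likelihood with generative AI. arXiv:2606.00425, 2026.
\bibitem[Lin et~al.(2024)]{lin} S.~Lin, J.~Blanchet, P.~Glynn, and V.~A. Nguyen. Wasserstein projection tests: Higher-order asymptotics and connections to empirical likelihood. arXiv:2408.11753, 2024.
\bibitem[Newey and Smith(2004)]{neweysmith} W.~K. Newey and R.~J. Smith. Higher order properties of GMM and generalized empirical likelihood estimators. \emph{Econometrica}, 72, 2004.
\bibitem[Qin and Lawless(1994)]{qin} J.~Qin and J.~Lawless. Empirical likelihood and general estimating equations. \emph{Ann. Statist.}, 22, 1994.
\bibitem[Reed et~al.(1974)]{reed} I.~S. Reed, J.~D. Mallett, and L.~E. Brennan. Rapid convergence rate in adaptive arrays. \emph{IEEE Trans. Aerosp. Electron. Syst.}, 10, 1974.
\bibitem[Ritov and Bickel(1990)]{ritov} Y.~Ritov and P.~J. Bickel. Achieving information bounds in non and semiparametric models. \emph{Ann. Statist.}, 18, 1990.
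\bibitem[Robins and Ritov(1997)]{robins} J.~M. Robins and Y.~Ritov. Toward a curse of dimensionality appropriate (CODA) asymptotic theory for semi-parametric models. \emph{Statistics in Medicine}, 16, 1997.
\bibitem[Schennach and Starck(2025)]{otgmm} S.~Schennach and V.~Starck. Optimally-transported generalized method of moments. arXiv:2511.05712, 2025.
\bibitem[Schick(1986)]{schick} A.~Schick. On asymptotically efficient estimation in semiparametric models. \emph{Ann. Statist.}, 14, 1986.
\bibitem[Sridhar et~al.(2020)]{sridhar} S.~Sridhar, M.~Pilanci, and A.~\"Ozg\"ur. Lower bounds and a near-optimal shrinkage estimator for least squares using random projections. \emph{IEEE J. Sel. Areas Inf. Theory}, 1, 2020.
\bibitem[van~der Vaart and Wellner(1996)]{vw} A.~W. van~der Vaart and J.~A. Wellner. \emph{Weak Convergence and Empirical Processes}. Springer, 1996.
\bibitem[Yatracos(1985)]{yatracos} Y.~G. Yatracos. Rates of convergence of minimum distance estimators and Kolmogorov's entropy. \emph{Ann. Statist.}, 13, 1985.
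\end{thebibliography}

\appendix
\section{Proofs}\label{sec:proofs}
\subsection{Definitions and Preliminaries}
We abbreviate ``with probability approaching one'' by w.p.a.1. We write $[y]_K=\max\{-K,\min\{y,K\}\}$, applied componentwise. The \emph{mesh} of $\Theta_n\subset\Theta$ is $\sup_{\theta\in\Theta}\operatorname{dist}(\theta,\Theta_n)$. We use the following standard results.
\begin{enumerate}
\item[(F1)] Let $Y$ be an $a\times b$ standard Gaussian matrix with $b\le a$. With probability at least $1-2e^{-at^2/2}$, all singular values of $Y/\sqrt a$ lie within $\sqrt{b/a}+t$ of $1$ \citep{ds}.
\item[(F2)] If $a\to\infty$ and $b/a\to y\in(0,\infty)$, the spectral distribution of $Y^TY/a$ converges weakly, in probability, to the Marchenko--Pastur law $\nu_y$. This law has mass $(1-1/y)_+$ at zero. For $y<1$ it satisfies $\int x^{-1}d\nu_y=(1-y)^{-1}$ and $\int x^{-2}d\nu_y=(1-y)^{-3}$ \citep{bai}.
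\item[(F3)] If $g$ ranges over an $m$-dimensional vector space and $t$ over $\R$, the sets $\{g>t\}$ have VC dimension at most $m+1$. The expected uniform deviation over these sets of the empirical distribution of $L$ i.i.d.\ points is $O(\sqrt{m/L})$ \citep{vw}.
\item[(F4)] A weakly null sequence in a Banach space whose norms are bounded away from zero has a basic subsequence $(u_j)$ \citep{bp}. In particular, there are uniformly bounded linear functionals $u_j^*$ with $u_j^*(u_k)=\delta_{jk}$.
\item[(F5)] Given finitely many atomless finite signed measures and an integer $K$, the space has a partition into $K$ sets, each receiving a fraction $1/K$ of the total mass of each measure. This follows from Lyapunov's convexity theorem.
\end{enumerate}

Along a regular sequence, $|\I|=O(1)$ by c). For a unit vector $u$ and small $t>0$, condition b), Taylor's theorem and \eqref{eq:riesz} give
\[
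ct\le\sup_{f\in\U}|Pf_{\theta_0+tu}|\le t\,(u^T\I u)^{1/2}+t^2/2 .
\]
Letting $t\to0$ yields $\I\succeq c^2\Id$.

\begin{lemma}\label{lem:root}
Assume a). Let $\hat P$ be the empirical distribution of $k\to\infty$ observations, and let $g\in\V^p$ be independent of them. Put $D=P\nabla g_{\theta_0}$. Suppose that $\max_j\|g_j\|=O_p(1)$, $|D^{-1}|=O_p(1)$ and $\theta_1-\theta_0\pto0$. Then the zero $\tilde\theta$ of $F(\theta)=\hat Pg_\theta$ nearest to $\theta_1$ exists w.p.a.1, and
\[
\tilde\theta-\theta_0=-D^{-1}\hat Pg_{\theta_0}+O_p(1/k)=O_p(k^{-1/2}).
\]
\end{lemma}
\begin{proof}
Conditionally on $g$, the inequalities of Chebyshev and Markov give $F(\theta_0)=O_p(k^{-1/2})$ and, uniformly in $\theta$,
\begin{align}
|\nabla F(\theta)-D|\le O_p(k^{-1/2})+O_p(1)\,|\theta-\theta_0|. \label{eq:jac}
\end{align}
Fix $\varepsilon>0$. There is $r\in(0,c)$ such that, for large $n$ and with probability at least $1-\varepsilon$, the map $\theta\mapsto\theta-D^{-1}F(\theta)$ is a $\frac12$-contraction of the ball of radius $r$ around $\theta_0$ into itself. Then $F$ has exactly one zero in this ball, at distance at most $2|D^{-1}F(\theta_0)|$ from $\theta_0$. Since $\theta_1-\theta_0\pto0$, this zero is the one nearest to $\theta_1$, outside an event of vanishing probability. Expanding $F$ with \eqref{eq:jac} gives the formula.
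\end{proof}

\subsection{Proofs of Theorem~\ref{th:eff}, Corollary~\ref{cor:univ} and Theorem~\ref{th:points}}
Both theorems follow from one lemma.

\begin{lemma}\label{lem:main}
Consider a regular sequence. Let $\Theta_n\subset\Theta$ be closed with mesh tending to zero. Let the set $\U'\subset\V$ and the real-valued functional $\hat E$ be jointly independent of the sample. Assume that $\U\subset\U'\subset K\U$ w.p.a.1 for a constant $K$, and that for every fixed $b$,
\[
\delta(b)=\sup\big\{|\hat Eg-Pg|:\ g\in\{f_\theta,\partial_kf_\theta,f_\theta^2\},\ f\in b\,\U,\ \theta\in\Theta_n,\ k\le p\big\}\pto0 .
\]
Run Algorithm~\ref{alg} with $\hat E$ in place of $\omega$ and $\U'$ in place of $\U$, minimizing over $\Theta_n$ in Step~1. Then $\hat\theta$ is efficient.
\end{lemma}
\begin{proof}
We work on the event $\U\subset\U'\subset K\U$ and put $J=\lceil\log n\rceil$.

\emph{Step 1.} Let $\theta'$ be a point of $\Theta_n$ nearest to $\theta_0$. By b), the definition of $\theta_1$ and \eqref{eq:mr},
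\[
c|\theta_1-\theta_0|\le\sup_{f\in\U'}|\hat Ef_{\theta_1}|+\delta(K)\le K|\theta'-\theta_0|+2\delta(K)+1/n\pto0 .
\]

\emph{Step 2.} By c) and \eqref{eq:riesz}, there is a constant $b_0$ such that for all large $n$ some $f\in(b_0\U)^p$ satisfies
\[
|P\nabla f_{\theta_0}-\I|=|P[(f_{\theta_0}-s)s^T]|\le c^2/2 .
\]
So $f/b_0\in\U^p$ has a population Jacobian with smallest singular value at least $c^2/(2b_0)$. Uniformly over $g\in(\U')^p$,
\[
|\hat E\nabla g_{\theta_1}-P\nabla g_{\theta_0}|\le p\,\delta(K)+pK|\theta_1-\theta_0|\pto0 .
\]
The selected $g$ therefore has $|(P\nabla g_{\theta_0})^{-1}|=O_p(1)$. It is independent of the sample, so Lemma~\ref{lem:root} gives $\theta_2-\theta_0=O_p(n^{-3/8})$.

\emph{Step 3.} The map $\theta\mapsto L_k(f;P,\theta)$ is Lipschitz with constant $2\|f\|+2\|f\|^2$. For fixed $b$, it follows that $L_k(f;\hat E,\theta_1)-L_k(f;P,\theta_0)\pto0$ uniformly over $f\in b\,\U'$. By \eqref{eq:crit},
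\begin{align}
\|f^{k,b}_{\theta_0}-s_k\|_2^2\le\inf_{f\in b\,\U}\|f_{\theta_0}-s_k\|_2^2+o_p(1). \label{eq:cand}
\end{align}
The $J$ candidates are independent of the sample and have norm at most $KJ$. For each candidate $f$, the variable $L_k(f;\hat P',\theta_0)$ has conditional mean $L_k(f;P,\theta_0)$ and standard deviation $O(J^2n^{-3/8})$. Replacing $\theta_0$ by $\theta_2$ changes it by at most $2|\theta_2-\theta_0|\,\hat P'(\bar f+\bar f^2)$. Summing over the candidates,
\[
\max_{b\le J}\big|L_k(f^{k,b};\hat P',\theta_2)-L_k(f^{k,b};P,\theta_0)\big|=O_p(J^3n^{-3/8})=o_p(1).
\]
Thus \eqref{eq:cand} holds with $\hat s_k$ on the left, for every fixed $b$. Letting $b\to\infty$ and using c) gives $\|\hat s_{\theta_0}-s\|_2\pto0$.

\emph{Step 4.} The pair $(\hat s,\theta_2)$ is independent of $\hat P''$. By Chebyshev's inequality and \eqref{eq:riesz},
\[
\hat D:=\hat P''\nabla\hat s_{\theta_2}=P[\hat s_{\theta_0}s^T]+O_p(Jn^{-3/8})=\I+o_p(1).
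\]
Taylor expansion around $\theta_2$ gives $\hat P''\hat s_{\theta_0}=\hat P''\hat s_{\theta_2}+\hat D(\theta_0-\theta_2)+O_p(Jn^{-3/4})$. Hence
\[
\hat\theta-\theta_0=-\hat D^{-1}\hat P''\hat s_{\theta_0}+o_p(n^{-1/2}).
\]
Conditionally on $\hat s$, the vector $\sqrt n\hat P''(\hat s_{\theta_0}-s)$ has mean zero by \eqref{eq:mr}, and its variance tends to zero in probability. Finally, $\sqrt n(\hat P''-\hat P_n)s\pto0$, because only $o(n)$ observations are omitted. This proves \eqref{eq:eff}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:eff}]
Apply Lemma~\ref{lem:main} with $\U'=\U$, $\Theta_n=\Theta$ and $\hat E=\omega$. Here $\delta(b)\le\max\{b,b^2\}\,d(\omega,P)$. By c), the scores are approximated in $L^2(P)$ to any accuracy by functions with bounded fourth moments. They therefore satisfy Lindeberg's condition, and normality follows from \eqref{eq:eff}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:univ}]
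In case i), $\TV(\omega,P)\pto0$ for every density, since the bandwidth $\sigma$ satisfies $\sigma\to0$ and $n_0\sigma^r\to\infty$ \citep{devroye}. In case ii), both squared MMDs have expectation at most $1/n_0$. Omitting $o(n)$ observations does not affect \eqref{eq:eff}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:points}]
Put $\rho=\epsilon_n+\sqrt{m/L}\to0$. Choose a grid $\Theta_n$ with at most $\rho^{-1/2}$ points and mesh tending to zero. Let $\hat\omega$ be the empirical distribution of the $L$ draws. Let $\eta$ be the supremum of $|\hat\omega(g\in B)-P(g\in B)|$ over intervals $B$ and functions $g\in\{f_\theta,\partial_kf_\theta\}$ with $f\in\V$, $\theta\in\Theta_n$ and $k\le p$. These functions lie in $(p+1)|\Theta_n|$ vector spaces of dimension at most $m$. So $\eta=O_p(\rho^{1/2})$ by (F3).

Define $\hat Eg=\hat\omega[g]_T$ with $T=\rho^{-1/4}$. For $g\in\{f_\theta,\partial_kf_\theta,f_\theta^2\}$, integrating the difference of the distribution functions gives
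\[
|\hat Eg-Pg|\le2T\eta+Pg^2/T .
\]
Thus $\delta(b)\pto0$ for every $b$.

Fix $\theta^\circ\in\Theta_n$ and let
\[
\U'=\big\{f\in\V:\ \hat\omega(|f_{\theta^\circ}|>2A)\le1/(4A^4)\big\}.
\]
For $f\in\U$, Markov's inequality gives $P(|f_{\theta^\circ}|>2A)\le1/(16A^4)$. Hence $\U\subset\U'$ w.p.a.1. If $\|f\|>4A^2$, then $\|f_{\theta^\circ}\|_2>4A$ by d). The Paley--Zygmund inequality and d) then give $P(|f_{\theta^\circ}|>2A)\ge9/(16A^4)$. Hence $\U'\subset4A^2\U$ w.p.a.1.

Writing $f=h^T\psi$, both $\U'$ and $\hat E$ are computed from the values of $\psi$ at the draws. Lemma~\ref{lem:main} completes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{th:law}}
\begin{proof}[Proof of part i)]
\emph{The estimator.} Two probes are integration against $\hat P_n$ and against $\omega$. The other $N'=N-2$ are independent Gaussian white noises $\ell_j$ with intensity $\omega$. That is, given $\omega$, each $\ell_j$ is a centered Gaussian linear functional with $E[\ell_j(f)\ell_j(g)]=\omega[fg]$. Let $U(\theta)$ be the $N'\times m$ matrix with rows $\ell_j(\psi_\theta)^T/\sqrt{N'}$, and put $S(\theta)=U(\theta)^TU(\theta)$.

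Take a grid $\Theta_n$ with at most $N$ points and mesh tending to zero. Let $\theta_1$ minimize $(\omega\psi_\theta)^TS(\theta)^{-1}(\omega\psi_\theta)$ over $\Theta_n$. Put
\[
H=S(\theta_1)^{-1}\,\omega\nabla\psi_{\theta_1},\qquad g=H^T\psi ,
\]
and let $\hat\theta$ be the zero of $\theta\mapsto\hat P_ng_\theta$ nearest to $\theta_1$.

\emph{Uniform bounds.} The estimator is invariant under invertible linear transformations of $\psi$, so we may assume $\Omega=\Id$. Then $|h|\le\|h^T\psi\|\le A|h|$. It follows that $|G|\le A$ and $\I=G^TG$, and that
\[
A^{-2}\Id\preceq P[\psi_\theta\psi_\theta^T]\preceq A^2\Id,\qquad c|\theta-\theta_0|\le|P\psi_\theta|\le A|\theta-\theta_0| .
\]
Put $\delta=d(\omega,P)$. Replacing $P$ by $\omega$ changes $P\psi_\theta$ and $P\nabla\psi_\theta$ by at most $A\delta$, and $P[\psi_\theta\psi_\theta^T]$ by at most $A^2\delta$. For unit vectors $h$ we also have
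\[
\omega\big[(h^T\psi_\theta-h^T\psi_{\theta_0})^2\big]\le A^2\big(|\theta-\theta_0|^2+4\delta\big).
\]
Apply (F1) conditionally on $\omega$ to $U(\theta)$ and to $U(\theta)-U(\theta_0)$, and take a union bound over $\theta\in\Theta_n\cup\{\theta_0\}$. Since $\gamma<1$, w.p.a.1 the eigenvalues of all these $S(\theta)$ lie in a fixed compact subset of $(0,\infty)$, and
\[
|U(\theta)-U(\theta_0)|\le3A\big(|\theta-\theta_0|+2\sqrt\delta\big).
\]
Comparing $\theta_1$ with the grid point nearest to $\theta_0$ now gives $\theta_1-\theta_0\pto0$. Consequently $S(\theta_1)=S(\theta_0)+o_p(1)$ in operator norm. With $\Omega_\omega=\omega[\psi_{\theta_0}\psi_{\theta_0}^T]=\Id+o_p(1)$ and $S=\Omega_\omega^{-1/2}S(\theta_0)\Omega_\omega^{-1/2}$, we obtain
\[
H=S^{-1}G+o_p(1).
\]

\emph{The limit.} The matrix $N'S$ is standard Wishart. If $\gamma=0$, then $|S-\Id|\pto0$ by (F1). If $\gamma>0$, the eigenvectors of $S$ are Haar distributed and independent of its eigenvalues, so
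\[
G^TS^{-j}G=m^{-1}\operatorname{tr}(S^{-j})\,\I+O_p(m^{-1/2}),\qquad j=1,2 .
\]
In both cases, using (F1) and (F2),
\[
P\nabla g_{\theta_0}=H^TG=\frac{\I}{1-\gamma}+o_p(1),\qquad P[g_{\theta_0}g_{\theta_0}^T]=H^TH=\frac{\I}{(1-\gamma)^3}+o_p(1).
\]
The function $g$ is independent of the sample, and its components have norm $O_p(1)$. Lemma~\ref{lem:root} and Lyapunov's central limit theorem, applied conditionally on $g$, give the claim.
\end{proof}

\begin{proof}[Proof of part ii)]
\emph{The models.} Let $u:\mathcal X\to[0,1]$ be uniformly distributed under $P_0$. Define the unit vectors
\[
e(x)=M^{-1/2}\big(\cos2\pi ju(x),\ \sin2\pi ju(x)\big)_{j=1}^M\in\R^{2M}.
\]
Then $P_0e=0$, and $e(x)^Te(x')\to0$ as $M\to\infty$ for $P_0^2$-almost every $(x,x')$. Let $\Gamma$ be an $m\times2M$ standard Gaussian matrix. Write $\zeta=\Gamma e=(\xi,w)$, where $\xi$ is the first coordinate. For $\beta\in\R^{m-1}$ put
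\[
\psi_\theta=(\xi+\beta^Tw-\theta,\ w).
\]

Fix $n$ and let $M\to\infty$. For a continuous function $\phi$ of polynomial growth, the random variable $P_0\phi(\zeta)$ has mean $E\phi(N(0,\Id))$. Its variance tends to zero by dominated convergence, because $\zeta(x)$ and $\zeta(x')$ become independent.

Now seek $\tau=a_0+a^T[\zeta]_{n^{1/4}}$ with
\[
P_0\tau=0,\qquad P_0[\tau\xi]=1,\qquad P_0[\tau w]=0 .
\]
The matrix of this linear system converges in probability to $\operatorname{diag}(1,c_n\Id)$, where $c_n=\Pr(|N(0,1)|\le n^{1/4})>1/2$. So $a_0\pto0$ and $a\pto(1/c_n,0,\dots,0)$.

We can therefore choose $M=M_n>N$ and sets $\mathcal E_n$ with $\Pr(\Gamma\in\mathcal E_n)\to1$ such that, for $\Gamma\in\mathcal E_n$, the function $\tau$ exists and, uniformly over $\mathcal E_n$,
\[
\sup_x|\tau|\le2n^{1/4},\qquad P_0(\tau-\xi)^2\to0,\qquad|P_0[\zeta\zeta^T]-\Id|\to0,\qquad\sup_{|h|=1}P_0(h^T\zeta)^4\to3 .
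\]
Taking $M_n$ large enough, we can also ensure that $v=n^{-1/2}\sum_ie(X_i)$ satisfies $|v|\pto1$ under $P_0^n$.

Call $(\Gamma,\beta,t)$ \emph{admissible} if $\Gamma\in\mathcal E_n$ and $|t|\le n^{1/8}$. In that case let $dP=(1+t\tau/\sqrt n)\,dP_0$. This density is within $2n^{-1/8}$ of one, and \eqref{eq:mr} holds at $\theta_0=t/\sqrt n$. The elements of $\V$ are $f_\theta=h^T\zeta-h_1\theta$. They satisfy
\[
\|f\|\le(3^{1/4}+1+o(1))|h|,\qquad\|f_\theta\|_2\ge(1-o(1))|h| .
\]
Also $P(\xi-\theta)=\theta_0-\theta$. So for large $n$ the admissible models are balanced with $A=3$ and $c=1/3$, and $\I\to1$.

\emph{Replacing the tilt by a shift.} Fix $K,T>0$. Take independent priors
\[
\Gamma\ \text{standard Gaussian},\qquad\beta\sim N\big(0,\tfrac{K^2}{m-1}\Id\big),\qquad t\sim N(0,T^2).
\]
The triple is admissible w.p.a.1. Otherwise set $P=P_0$.

Let $\mathbb P_t$ be the law of $(\Gamma,\beta,X_1,\dots,X_n)$ given $t$. Put $q_0=v/|v|$, and let $Y$ be the first coordinate of $\Gamma q_0$. Under $\mathbb P_0$, the variable $Y$ is standard normal given the sample, and
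\[
\sqrt n\hat P_n\tau=\sqrt n\hat P_n\xi+o_p(1)=Y+o_p(1),\qquad\hat P_n\tau^2\pto1 .
\]
For fixed $t$, expanding the logarithm gives, w.p.a.1,
\[
\frac{d\mathbb P_t}{d\mathbb P_0}=\prod_{i=1}^n\Big(1+\frac{t\tau(X_i)}{\sqrt n}\Big)=\exp(tY-t^2/2)+o_p(1).
\]
The likelihood ratio and the exponential both have mean one, and the law of the exponential does not depend on $n$. Their difference therefore tends to zero in $L^1(\mathbb P_0)$.

By dominated convergence in $t$, we may replace $\mathbb P_t$ by $\exp(tY-t^2/2)\,\mathbb P_0$ at a cost $o(1)$ in total variation. Under the new law the sample has distribution $P_0^n$ for every $t$. Given the sample, $\Gamma$ is a standard Gaussian matrix with $tq_0^T$ added to its first row.

\emph{Reduction to a regression.} Let $B$ be the linear map $(\xi,w)\mapsto(\xi+\beta^Tw,w)$. The answer to a probe $\ell$ is determined by the known number $\ell(1)$ and the vector $B\Gamma\ell(e)$. Reveal $B\Gamma q_0$ for free. By Gram--Schmidt, padding if necessary, we may assume that the estimator then receives $B\Gamma q_1,\dots,B\Gamma q_N$. Here $q_0,\dots,q_N$ are orthonormal, and each $q_j$ is a function of the sample, the random seed and the earlier answers.

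Condition on the sample, the seed, $\beta$ and $t$. By induction on $j$, given $\Gamma q_0,\dots,\Gamma q_{j-1}$, the restriction of $\Gamma$ to the orthogonal complement of $q_0,\dots,q_{j-1}$ is standard Gaussian. Hence the vectors $\Gamma q_j$ are independent and standard Gaussian, apart from the shift $t$ in the first coordinate of $\Gamma q_0$.

The estimator thus sees a standard Gaussian $(N+1)\times(m-1)$ matrix $W$ and
\[
y=t\,\iota+W\beta+\varepsilon,\qquad\iota=(1,0,\dots,0)^T,\quad\varepsilon\sim N(0,\Id).
\]
The sample and the seed are independent of $(t,W,y)$.

\emph{The Bayes bound.} Integrating out $\beta$, the posterior of $t$ is normal with precision $T^{-2}+\mathcal J$, where
\[
\mathcal J=\iota^T\Big(\Id+\frac{K^2}{m-1}WW^T\Big)^{-1}\iota .
\]
The function $\Psi(x)=\Pr(|N(0,1)|\le z\sqrt x)$ is concave. So the prior probability of $|\sqrt n\hat\theta-t|\le z$ is at most $\Psi(T^{-2}+E\mathcal J)+o(1)$. The rows of $W$ are exchangeable, so $E\mathcal J$ is the expected normalized trace of the inverse matrix. By (F2),
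\[
E\mathcal J\to j(K):=\int\frac{d\nu_{1/\gamma}(x)}{1+K^2x}.
\]
It follows that
\[
\limsup_{n\to\infty}\ \inf_{\text{admissible}}\ \Pr\big(\sqrt n|\hat\theta-\theta_0|\le z\big)\le\Psi\big(T^{-2}+j(K)\big).
\]
The left side does not depend on $K$ or $T$, and $j(K)\to(1-\gamma)_+$ as $K\to\infty$. This proves the claim.

Since $|\beta|\pto K$, the last display remains true if the infimum is restricted to $|\beta|\le2K$. For these models the eigenvalues of $\Omega$ are bounded above and away from zero, which proves Remark~\ref{rem:cond}.
\end{proof}

For the consequence stated after Theorem~\ref{th:points}, note that an $n$-probe estimator is also a $\max\{n,m\}$-probe estimator. If $m/n\not\to0$, the proof of part ii) therefore applies along a subsequence with some $\gamma\in(0,1]$.

\subsection{Proof of Proposition~\ref{prop:fail}}
\begin{proof}
i) Choose $\xi\in\mathcal F$ with $P\xi=0$ and $P\xi^2=1$, and let $u(X)$ be uniform on $[0,1]$. Choose $n$ linearly independent trigonometric polynomials $w=(w_1,\dots,w_n)$ in $u$ that are orthogonal to $1$ and $\xi$ in $L^2(P)$. For $\theta_0=\pm1/2$ and $\beta\in\R^n$ put
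\[
\psi_\theta=(\xi+\theta_0-\theta+\beta^Tw,\ w).
\]
The model contains $\xi+\theta_0-\theta$, whose kernel norm does not depend on $n$ or $\beta$. The efficient score is $-\xi$. So these sequences are regular with $\I=1$.

The matrix $W=(w_j(X_i))_{i,j}$ is almost surely invertible, because its determinant is a nonzero analytic function of $(u(X_i))_{i\le n}$. Let $\beta\sim N(0,K^2\Id)$. Beyond the sample, the estimator sees only the vector $\theta_0\mathbf 1+W\beta\sim N(\theta_0\mathbf 1,K^2WW^T)$. For fixed $n$, the two joint laws for $\theta_0=\pm1/2$ have total variation distance tending to zero as $K\to\infty$. So for some $\beta$ and $\theta_0$, the estimator finds the sign of $\theta_0$ with probability at most $1/2+1/n$. An error below $1/2$ requires the correct sign.

ii) Let $X=(Z,Z')$ be uniform on $[0,1]^2$. Let $\pi$ and $\pi'$ take values $\pm1$ and be constant on each of $n^3$ equal subintervals of $[0,1]$. Put $a=\pi(Z)$ and $b=\pi'(Z)\operatorname{sign}(Z'-1/2)$. For $\theta_0=\pm1/2$ define the linear IV residual
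\[
\psi_\theta=\theta_0(a-b)-\theta(a+b).
\]
Then $E[\psi_\theta|Z]=(\theta_0-\theta)a$ and $\psi_{\theta_0}^2=1$. By Remark~\ref{rem:cmr}, these sequences are regular, and $\I=1$.

Draw the values of $\pi$ and $\pi'$ as independent fair signs. With probability at least $1-1/n$, the $Z_i$ fall in distinct subintervals. In that case the $a_i$ and $b_i$ are independent fair signs given the sample. Exchanging them has the same effect on $\psi$ as changing the sign of $\theta_0$. So the estimator's input has the same law under both values of $\theta_0$, and we conclude as in i).
\end{proof}

\subsection{Proof of Theorem~\ref{th:dich}}
\begin{lemma}\label{lem:hide}
Let $P_1,\dots,P_M$ have $Q$-densities $p_1,\dots,p_M$. Suppose that there are functions $t_j,\phi_j$ with $|t_j|\le C$ and $|\phi_j|\le1$ such that, for all $j,k,l$,
\[
P_kt_j=\delta_{jk},\qquad P_k\phi_j=0,\qquad P_k[\phi_j\phi_l]=\delta_{jl},\qquad P_k[\phi_jt_l]=0 .
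\]
For every $K\ge1$ there are signs $\sigma_k$ and a single moment function with the following properties. Under each $P_k$, the model holds at $\theta_0=\sigma_k/2$, has $\I=1$, and satisfies Definition~\ref{def:reg} with constants depending only on $C$. For every estimator,
\begin{align}
\frac1M\sum_{k=1}^MP_k^n\big(|\hat\theta-\sigma_k/2|<1/2\big)\le\frac12+\frac{K^n}{\sqrt M}+n\max_kP_k(p_k>K). \label{eq:hide}
\end{align}
\end{lemma}
\begin{proof}
For any signs $\sigma_j$, put
\[
\psi_{j,\theta}=\phi_j+(\theta-\sigma_j/2)\,t_j,\qquad j=1,\dots,M .
\]
Then $P_k\psi_{j,\theta}=\delta_{jk}(\theta-\sigma_k/2)$, and $\|\psi_k\|\le1+2C$. This gives \eqref{eq:mr}, a) and b). At $\theta_0=\sigma_k/2$ we have $\psi_{k,\theta_0}=\phi_k$ and $P_k[\phi_k\psi_{j,\theta_0}]=\delta_{jk}=P_k\nabla\psi_{j,\theta_0}$. So the efficient score is $\psi_{k,\theta_0}$, which gives c) and $\I=1$.

Let $\Lambda_k=\prod_{i=1}^np_k(x_i)$. The average probability that $\hat\theta$ has sign $\sigma_k$ is at most
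\[
\frac12+\frac12\Big\|\frac1M\sum_k\sigma_k\Lambda_k\Big\|_{L^1(Q^n)} .
\]
Split $\Lambda_k$ according to whether all its factors are at most $K$. The first part is bounded by $K^n$. The second has integral at most $nP_k(p_k>K)$. For independent fair signs, the expectation of the norm above is therefore at most $K^n/\sqrt M+n\max_kP_k(p_k>K)$. Some fixed choice of signs does at least as well.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:dich}]
i) On a totally bounded class, the minimum distance estimator of \citet{yatracos} is uniformly consistent in total variation. Compute it from $\lceil\sqrt n\rceil$ held-out observations and apply Theorem~\ref{th:eff}.

ii) The class contains a sequence of densities that are $\varepsilon$-separated in $L^1(Q)$ for some $\varepsilon>0$. By the Dunford--Pettis theorem, a subsequence $p_j$ converges weakly to a density $p_\infty$. At most one $p_j$ is at distance less than $\varepsilon/2$ from $p_\infty$. By (F4), after passing to a further subsequence, there are uniformly bounded functions $t_j'$ with
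\[
\int t_j'\,(p_k-p_\infty)\,dQ=\delta_{jk}.
\]
The functions $t_j=t_j'-\int t_j'\,p_\infty\,dQ$ are uniformly bounded and satisfy $P_kt_j=\delta_{jk}$.

Given $n$, choose first $K$, by uniform integrability, and then $M$, so that the right side of \eqref{eq:hide} is at most $1/2+1/n$. Apply (F5) to the measures $P_k$ and $t_l\,dP_k$ for $k,l\le M$, to obtain $2^M$ sets indexed by $\{-1,1\}^M$. Let $\phi_j(x)$ be the $j$-th coordinate of the index of the set containing $x$. The hypotheses of Lemma~\ref{lem:hide} hold with $C$ independent of $n$. Choosing the worst $k$ for each $n$ gives a regular sequence along which the estimator fails.

For the last claim, divide the coordinates of $\{-1,1\}^{\mathbb N}$ into consecutive blocks. Let block $n$ consist of coordinates $r_1,\dots,r_M,\phi_1,\dots,\phi_M$ with $M=n^24^n$. Given a sequence of indices $(k_n)$, let $P$ make all coordinates independent and fair, except that the coordinate $r_{k_n}$ of block $n$ has mean $1/2$.

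At sample size $n$, use the model of Lemma~\ref{lem:hide} on block $n$, with $Q$ uniform, $t_j=2r_j$ and $K=2$. This sequence of models is regular under each such $P$. Draw the $k_n$ independently and uniformly. At sample size $n$, the other blocks serve only as independent randomization. By \eqref{eq:hide}, the prior average of $\Pr(|\hat\theta-\theta_0|\ge1/2)$ is at least $1/2-1/n$. By Fatou's lemma, the prior average of its upper limit is at least $1/2$. Hence the estimator fails for some fixed $P$.
\end{proof}

\end{document}
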